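\documentclass[12pt]{article}
\usepackage{fullpage, amssymb, amsmath, amsthm, bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bw}{\bm{\omega}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\Lopt}{\Lambda_{\mathrm{opt}}}
\DeclareMathOperator{\cum}{cum}

\begin{document}

\title{Multivariate Lag-Windows and the Vertices of a Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Berg's theorem that the symmetries of the
$k^{\text{th}}$-order auto-cumulant function form a faithful
representation of the symmetric group of degree $k$. The whole
theorem is read off from one identity, which says that the matrices
in question permute $k$ fixed vectors. The optimality of the
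generalized Gabr-Rao kernel is then obtained from the same identity
and one pointwise inequality, under a weaker moment condition and
with uniqueness.
\end{abstract}

\section{Introduction}

A lag-window used to estimate a $k^{\text{th}}$-order spectrum is
expected to share the symmetries of the auto-cumulant function; cf.\
\cite{NP,RG}. For $k=2$ and $k=3$ these can be listed by hand. For
general $k$, Berg \cite{Berg} attached a change of lags
$\rho(\sigma)$ to each permutation $\sigma\in S_k$, and his main
theorem \cite[Theorem 2]{Berg} states that $\rho$ is a faithful
representation of dimension $k-1$. Its principal application
\cite[Theorem 3]{Berg} extends the optimal bispectral kernel of Gabr
and Rao \cite{RG} to every order. Both theorems are proved here from
the definitions.\footnote{All numbering and all comments on
\cite{Berg} refer to the arXiv version. Theorem 1 there, on
lag-windows of product form, is an independent result and is not
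treated here.}

Berg works with truncated permutation matrices and checks
invertibility, multiplicativity and injectivity in turn. We look
instead at the columns of $\rho(\sigma)$. Only $k$ different vectors
ever occur as columns, and $\rho(\sigma)$ permutes them exactly as
$\sigma$ permutes their labels. This gives the three properties
together. The same vectors express the quadratic form in the optimal
kernel as a sum of $k$ interchangeable squares, which removes the
algebra from the second theorem.

The ingredients have a long history. The representation is
equivalent to the standard representation of $S_k$
\cite{Diaconis,FH}, whose description by the symmetries of a simplex
is classical; explicit integer matrices for it are computed in
\cite{ALGO} by block diagonalization. Working with $k$ frequencies
that sum to zero is the practice of Brillinger and Rosenblatt
\cite{BR}. Minimizing the $L_2$-norm of a density pointwise, after
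adding multiples of the constraints, goes back at least to Hodges and
Lehmann \cite{HL} in one variable; see also \cite[Appendix A.2]{QH}.
None of these ideas is claimed as new. The contribution is the short
route through them to Berg's theorems, and each proof is followed by
an account of the steps it saves.

Section 2 defines $\rho$. The pattern in its columns is displayed for
$k=3$ in Section 3 and turned into a proof in Section 4. Section 5
treats the optimal kernel, and an example in Section 6 shows that no
linear symmetry is missing from the list.

\section{Stationarity}

Fix $k\ge2$ and put $n=k-1$. Let $\{X_t\}_{t\in\bZ}$ be a real time
series whose joint moments up to order $k$ are finite and unchanged
by shifts in time. Its auto-cumulant function is the joint cumulant
\[
C(\bx)=\cum(X_0,X_{x_1},\ldots,X_{x_n}),\qquad \bx\in\bZ^n.
\]
By stationarity, $\cum(X_{t_0},\ldots,X_{t_n})=C(\psi(\bt))$, where
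\[
\psi(t_0,t_1,\ldots,t_n)=(t_1-t_0,\ldots,t_n-t_0).
\]

We let $S_k$ permute the labels $0,\ldots,n$ (each is one less than
the corresponding label in \cite{Berg}), write $e$ for the identity,
and multiply from right to left. For $\bt\in\bR^k$, let
$\sigma\cdot\bt$ be the result of moving the entry in position $j$ to
position $\sigma(j)$ for every $j$. Berg's $n\times n$ matrix
$\rho(\sigma)$ is defined by
\begin{equation}
\label{eqn:def}
\rho(\sigma)\bx=\psi\bigl(\sigma\cdot(0,\bx)\bigr),\qquad\bx\in\bR^n.
\end{equation}
A joint cumulant does not depend on the order of its arguments, so
$C(\rho(\sigma)\bx)=C(\bx)$. Accordingly, a lag-window $\lambda$ is
required to satisfy
\begin{equation}
\label{eqn:lagsym}
\lambda(\rho(\sigma)\bx)=\lambda(\bx)\qquad\text{for all }\sigma\in S_k.
\end{equation}

\section{The Case $k=3$}

The cycle $(012)$ sends $(0,x,y)$ to $(y,0,x)$, which $\psi$ sends to
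$(-y,x-y)$. Treating the other permutations in the same way gives
\begin{align*}
\rho(e)&=\begin{pmatrix}1&0\\0&1\end{pmatrix}&
\rho(012)&=\begin{pmatrix}0&-1\\1&-1\end{pmatrix}&
\rho(021)&=\begin{pmatrix}-1&1\\-1&0\end{pmatrix}\\
\rho(01)&=\begin{pmatrix}-1&0\\-1&1\end{pmatrix}&
\rho(02)&=\begin{pmatrix}1&-1\\0&-1\end{pmatrix}&
\rho(12)&=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\end{align*}
Each of the twelve columns is one of
\[
\bv_0=\begin{pmatrix}-1\\-1\end{pmatrix},\qquad
\bv_1=\begin{pmatrix}1\\0\end{pmatrix},\qquad
\bv_2=\begin{pmatrix}0\\1\end{pmatrix},
\]
and in every case the columns of $\rho(\sigma)$ are
$\bv_{\sigma(1)}$ and $\bv_{\sigma(2)}$. The three vectors are the
vertices of a triangle centered at the origin, and the six matrices
are the six ways of permuting them.

\section{The General Case}

Let $\bd_0,\ldots,\bd_n$ be the standard basis of $\bR^k$ and put
$\bv_j=\psi(\bd_j)$. Thus $\bv_1,\ldots,\bv_n$ is the standard basis
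of $\bR^n$ and $\bv_0=(-1,\ldots,-1)$. These $k$ vectors are
distinct, span $\bR^n$, and sum to zero.

\begin{theorem}[{\cite[Theorem 2]{Berg}}]
\label{thm:rep}
The map $\rho$ is a faithful representation of $S_k$ of dimension
$k-1$.
\end{theorem}

\begin{proof}
For $j\ge1$ we have $(0,\bv_j)=\bd_j$, so definition \eqref{eqn:def}
at $\bx=\bv_j$ reads
\begin{equation}
\label{eqn:key}
\rho(\sigma)\bv_j=\bv_{\sigma(j)}.
\end{equation}
Both sides sum to zero over $j=0,\ldots,n$, so \eqref{eqn:key} holds
for $j=0$ too. Since the $\bv_j$ span, \eqref{eqn:key} gives
$\rho(\sigma)\rho(\tau)=\rho(\sigma\tau)$ and $\rho(e)=I$; in
particular $\rho(\sigma^{-1})$ inverts $\rho(\sigma)$. Since the
$\bv_j$ are distinct, \eqref{eqn:key} recovers $\sigma$ from
$\rho(\sigma)$.
\end{proof}

The matrix computations in \cite{Berg} rest on the rule
$\langle B_1\rangle\langle B_2\rangle=\langle B_1B_2\rangle$, where
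$\langle\cdot\rangle$ deletes the first row and column. That rule
fails for
$B_1=B_2=\bigl(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr)$,
so those computations need repair. (It does hold when the first row
of $B_2$ vanishes, which is enough for multiplicativity.) Nothing of
this kind is used above.

The shortest alternative we know is the textbook argument with a
quotient space. One checks that permuting coordinates is a
representation on $\bR^k$, that $\ker\psi$ is the invariant line of
constant vectors, and that the induced representation on
$\bR^k/\ker\psi$ corresponds to \eqref{eqn:def}. Faithfulness need
not pass to a quotient, so it is then proved separately. The two
proofs are related, since the $\bv_j$ correspond to the classes of
the $\bd_j$, and the saving over this argument is naturally smaller
than the saving over \cite{Berg}. It consists in replacing these four
steps by the single identity \eqref{eqn:key}, with no auxiliary
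representation, no quotient and no kernel to compute.

Berg's recipe for building lag-windows follows.

\begin{corollary}
Let $f:\bR^n\to\bR$ be arbitrary and let $h$ be a symmetric function
of $k!$ variables. Then
$\lambda(\bx)=h\bigl((f(\rho(\tau)\bx))_{\tau\in S_k}\bigr)$
satisfies \eqref{eqn:lagsym}.
\end{corollary}

\begin{proof}
Replacing $\bx$ by $\rho(\sigma)\bx$ replaces $\tau$ by $\tau\sigma$,
which reorders the arguments of $h$.
\end{proof}

\section{The Fourier Transform}

All integrals in this section are over $\bR^n$ with respect to
$d\bw$, and a prime denotes the transpose. Each $\rho(\sigma)$ has
finite order, hence determinant $\pm1$, so the substitution
$\bw\mapsto\rho(\sigma)'\bw$ preserves integrals. For a lag-window
$\lambda(\bx)=\int\Lambda(\bw)e^{i\bw\cdot\bx}$, the counterpart of
\eqref{eqn:lagsym} is therefore
\begin{equation}
\label{eqn:kersym}
\Lambda(\rho(\sigma)'\bw)=\Lambda(\bw)\qquad\text{for all }\sigma\in S_k.
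\end{equation}
Call a kernel $\Lambda$ \emph{admissible} if it is nonnegative,
integrates to one and satisfies \eqref{eqn:kersym}.

Put $\omega_0=-(\omega_1+\cdots+\omega_n)$, so that
$\omega_j=\bw\cdot\bv_j$ for $j=0,\ldots,n$. By \eqref{eqn:key}, the
substitution $\bw\mapsto\rho(\sigma)'\bw$ replaces each $\omega_j$ by
$\omega_{\sigma(j)}$. It thus preserves the positive definite form
\begin{equation}
\label{eqn:Q}
Q(\bw)=\sum_{i=1}^n\omega_i^2+\sum_{1\le i<j\le n}\omega_i\omega_j
=\frac12\sum_{j=0}^n\omega_j^2 .
\end{equation}
For $\beta>0$, the generalized Gabr-Rao kernel is
\[
\Lopt=\max(q,0),\qquad q=\alpha(1-\beta Q),
\]
with $\alpha>0$ fixed by $\int\Lopt=1$. By \eqref{eqn:Q} it is
bounded, compactly supported and admissible.

\begin{theorem}[{cf.\ \cite[Theorem 3]{Berg}}]
\label{thm:opt}
If $\Lambda$ is admissible and
$\int\omega_1^2\Lambda\le\int\omega_1^2\Lopt$, then
\[
\int\Lambda^2\ge\int\Lopt^2,
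\]
with equality only if $\Lambda=\Lopt$ almost everywhere.
\end{theorem}

\begin{proof}
For admissible $K$, the substitution above gives
$\int\omega_{\sigma(1)}^2K=\int\omega_1^2K$ for every $\sigma$, so
$\int QK=\frac k2\int\omega_1^2K$ by \eqref{eqn:Q}. Taking
$K=\Lambda$ and $K=\Lopt$ shows that $q(\Lambda-\Lopt)$ is integrable
and has nonnegative integral. At each point $\Lopt$ is the unique
nonnegative number nearest to $q$, so
$(\Lambda-q)^2\ge(\Lopt-q)^2$, that is,
\[
\Lambda^2\ge\Lopt^2+2q(\Lambda-\Lopt),
\]
with strict inequality wherever $\Lambda\ne\Lopt$. Integrating proves
both claims.
\end{proof}

Berg assumes $\int\omega_j^2\Lambda=\int\omega_j^2\Lopt$ for all
$j=1,\ldots,n$, so his statement is contained in
Theorem~\ref{thm:opt}. His argument establishes the symmetry of
$\Lopt$ by comparing polynomials under generators of $S_k$, shows
that the mixed second moments of $\Lambda-\Lopt$ sum to zero, and
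splits an integral according to the sign of $q$. The sum of squares
\eqref{eqn:Q} disposes of the first two calculations, and the
pointwise inequality of the third.

Kernels of this shape also appear as maximizers of the R\'enyi
entropy of order two, where the proofs use H\"older's inequality
\cite{JV,LYZ}. To take that route one would first match the full
covariance matrices or change coordinates to make $Q$ spherical.
Neither step is needed above.

\section{A Moving-Average Example}

The vectors $\bv_j$ can be seen in the auto-cumulant function of a
very simple series. Let $X_t=\varepsilon_t+2\varepsilon_{t-1}$, where
the $\varepsilon_t$ are independent Poisson variables of mean one, so
that all their cumulants equal one. Put $a_0=1$, $a_1=2$ and $a_s=0$
otherwise. Joint cumulants are multilinear, and mixed cumulants of
independent variables vanish, so
\[
\cum(X_{t_0},\ldots,X_{t_n})=\sum_{s\in\bZ}\prod_{j=0}^n a_{t_j-s}.
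\]
This equals $1+2^k$ if the $t_j$ all coincide. It equals $2^m$ if
they take exactly two values, these are consecutive, and the larger
occurs $m$ times. Otherwise it is zero. Hence
\[
\{\bx:C(\bx)=1+2^k\}=\{\bm{0}\},\qquad
\{\bx:C(\bx)=2\}=\{\bv_0,\ldots,\bv_n\}.
\]
Suppose an integer matrix $A$ satisfies $C(A\bx)=C(\bx)$ for all
$\bx\in\bZ^n$. The first equality shows that $A$ is injective on
$\bZ^n$, and the second then shows that $A$ permutes the $\bv_j$. By
\eqref{eqn:key}, $A=\rho(\sigma)$ for some $\sigma$. So the $k!$
matrices $\rho(\sigma)$ are the only linear symmetries common to all
$k^{\text{th}}$-order auto-cumulant functions.

\section{Conclusions}

The linear symmetries of the auto-cumulant function are the maps that
permute $k$ vectors summing to zero. They represent $S_k$ because the
vectors span, and they do so faithfully because the vectors are
distinct. In the frequency domain the same vectors give $k$
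interchangeable frequencies, and the optimality of the generalized
Gabr-Rao kernel comes down to the fact that $\max(q,0)$ is the
nonnegative number nearest to $q$.

\begin{thebibliography}{99}

\bibitem{ALGO} K.~Adegoke, O.~Layeni, R.~Giwa and G.~Olunloyo. The
standard representation of the symmetric group $S_n$ over the ring of
integers. arXiv:1511.00668, 2015.

\bibitem{Berg} A.~Berg. Multivariate lag-windows and group
representations. arXiv:math/0612674, 2006. Published in
\emph{J. Multivariate Anal.}, 99(10):2479--2496, 2008.

\bibitem{BR} D.~R. Brillinger and M.~Rosenblatt. Asymptotic theory of
estimates of $k$-th order spectra. In B.~Harris, editor,
\emph{Spectral Analysis of Time Series}, pages 153--188. Wiley, 1967.

\bibitem{Diaconis} P.~Diaconis. \emph{Group Representations in
Probability and Statistics}. Institute of Mathematical Statistics,
1988.

\bibitem{FH} W.~Fulton and J.~Harris. \emph{Representation Theory: A
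First Course}. Springer, 1991.

\bibitem{HL} J.~L. Hodges, Jr. and E.~L. Lehmann. The efficiency of
some nonparametric competitors of the $t$-test. \emph{Ann. Math.
Statist.}, 27:324--335, 1956.

\bibitem{JV} O.~Johnson and C.~Vignat. Some results concerning
maximum R\'enyi entropy distributions. arXiv:math/0507400, 2005.

\bibitem{LYZ} E.~Lutwak, D.~Yang and G.~Zhang. Cram\'er-Rao and
moment-entropy inequalities for Renyi entropy and generalized Fisher
information. \emph{IEEE Trans. Inform. Theory}, 51:473--478, 2005.

\bibitem{NP} C.~L. Nikias and A.~P. Petropulu. \emph{Higher-Order
Spectra Analysis}. Prentice Hall, 1993.

\bibitem{QH} T.~Qin and W.-M. Huang. On kernel-based variational
autoencoder. arXiv:2405.12783, 2024.

\bibitem{RG} T.~Subba Rao and M.~M. Gabr. \emph{An Introduction to
Bispectral Analysis and Bilinear Time Series Models}. Lecture Notes
in Statistics 24. Springer, 1984.

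\end{thebibliography}

\end{document}
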